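# A Short Proof of the Error Bounds for Multilevel Stochastic Approximation of the Value-at-Risk and Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépey, Frikha and Louzi bounded the mean squared error of a multilevel stochastic approximation of the value-at-risk (VaR) and expected shortfall (ES) of a nested loss. We give a short, self-contained proof of their theorem. As in the original, the cash flows are square integrable, the bias is of first order, the loss densities are regular, the initializations have an exponential moment, and a step size $\gamma_1/n$ requires $\gamma_1$ to be large enough. The VaR bound comes from three applications of one scalar recursion lemma. The ES bound reduces to a variance computation for i.i.d. averages. The argument removes one hypothesis and several remainder terms from the published statement.

**Keywords.** value-at-risk; expected shortfall; stochastic approximation; multilevel Monte Carlo; coupling

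**MSC.** 65C05; 62L20; 91G60

## 1 Introduction

The future loss of a portfolio is often a conditional expectation that can only be sampled through an inner Monte Carlo average. Its VaR and ES are the minimizer and the minimum of a convex function (Rockafellar and Uryasev, 2000), so both can be computed by stochastic approximation (SA). Bardou, Frikha, and Pagès (2009) did this with exact samples, and Barrera et al. (2019) with nested ones. Frikha (2016) carried the multilevel method of Heinrich (2001) and Giles (2008) over to SA, under a mean-reversion condition that the VaR problem does not satisfy.

Crépey, Frikha, and Louzi (2025, Theorem 4.6) obtained non-asymptotic error bounds for multilevel SA of the VaR and ES. Their result, presented in leading-order form as Theorem 5 of Louzi (2024), is the theorem proved here. The original proof derives second and then fourth moments from a family of Lyapunov functions built on the objective. It then unrolls the linearized schemes into weighted martingale and drift sums, which are estimated one by one.

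Our proof never unrolls the VaR recursion. It rests on three observations.

- A single function, $x^4e^{\mu|x|}$, gives the fourth moment of the VaR error directly, at every bias.
- The mean squared distance between the two VaR errors of a level satisfies a closed one-step inequality. This inequality has the same form as those for the fourth moment and for the squared mean, so one lemma solves all three.
- Each ES iterate is an i.i.d. average, up to an error that the theorem already allows. The ES bound therefore needs no comparison of the two VaR recursions.

The convergence rate of the densities assumed in the original is not needed. We also show that the leading-order form of the bounds holds for the iteration amounts used in the complexity analysis, and that it fails for arbitrary ones.

Several ingredients are borrowed. The recursion lemma is a variant of that of Chung (1954). Lyapunov functions that are polynomial near the root and exponential far from it appear in Costa and Gadat (2021), Gadat and Panloup (2023) and the original proof. Zhang, Huo, Chen, and Xie (2025) build them from the distance to the root, as we do. Expanding the squared distance between coupled iterates is standard for smooth, strongly convex problems; see Dieuleveut, Durmus, and Bach (2020). The conditional Chebyshev argument of Appendix C is adapted from Giles and Haji-Ali (2019, Proposition 2.2). We do not treat the central limit theorems and averaged schemes of Crépey, Frikha, Louzi, and Pagès (2024), or the adaptive scheme of Crépey, Frikha, Louzi, and Spence (2024).

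Section 2 fixes the notation. Sections 3 and 4 deal with the nested and multilevel schemes. Appendices A–E contain the proofs of the statistical error bounds.

## 2 Baseline setup

Let $Y$ and $Z$ be independent, let $\psi(Y,Z)\in L^2(\mathbb P)$, and fix $\alpha\in(0,1)$. The loss and its nested approximations are

$$X_0=\mathbb E[\psi(Y,Z)\mid Y],\qquad X_h=\frac1K\sum_{k=1}^K\psi(Y,Z^{(k)}),\quad h=\frac1K\in\mathcal H:=\Big\{1,\frac12,\frac13,\dots\Big\},$$

where the $Z^{(k)}$ are i.i.d. copies of $Z$, independent of $Y$. With $W=\psi(Y,Z)-X_0$ and $\sigma^2=\mathbb E[W^2\mid Y]$, we have

$$\mathbb E[(X_h-X_0)^2\mid Y]=h\sigma^2.\tag{2.1}$$

For $h\in\overline{\mathcal H}=\mathcal H\cup\{0\}$, we suppose that $X_h$ has a continuous positive density $f_h$, and write $F_h$ for its distribution function. Set

$$J(\xi,x)=\xi+\frac{(x-\xi)^+}{1-\alpha},\qquad H(\xi,x)=1-\frac{\mathbf 1_{x>\xi}}{1-\alpha},\qquad V_h(\xi)=\mathbb E[J(\xi,X_h)].$$

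The function $J$ is Lipschitz, $H$ is bounded, and

$$V_h'(\xi)=\mathbb E[H(\xi,X_h)]=\frac{F_h(\xi)-\alpha}{1-\alpha},\qquad V_h''=\frac{f_h}{1-\alpha}.$$

The VaR and ES of $X_h$ are $\xi_\star^h=\arg\min V_h=F_h^{-1}(\alpha)$ and $\chi_\star^h=\min V_h$.

The step sizes are $\gamma_n=\gamma_1n^{-\beta}$, with $\gamma_1>0$ and $\beta\in(0,1]$. We put $\bar\gamma_n=\frac1n\sum_{k=1}^n\gamma_k$ and $\gamma_0=\gamma_1$, so that $\gamma_{n-1}\le2\gamma_n$ for $n\ge1$. Constants $C$ may change from line to line. They never depend on the running bias $h$, the level, the number of levels, the numbers of iterations or the prescribed accuracy.

## 3 Nested stochastic approximation

Let $(X_h^{(n)})_{n\ge1}$ be i.i.d. copies of $X_h$, independent of the initialization $\xi_0^h$. The nested SA scheme is

$$\xi_n^h=\xi_{n-1}^h-\gamma_nH(\xi_{n-1}^h,X_h^{(n)}),\qquad \chi_n^h=\chi_{n-1}^h-\frac1n\big(\chi_{n-1}^h-J(\xi_{n-1}^h,X_h^{(n)})\big).\tag{3.1}$$

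Whatever the value of $\chi_0^h$, we have $\chi_n^h=\frac1n\sum_{k=1}^nJ(\xi_{k-1}^h,X_h^{(k)})$ for $n\ge1$.

**Assumption 3.1.**

(i) $|F_h(\xi_\star^0)-F_0(\xi_\star^0)|\le Ch$ for $h\in\mathcal H$.

(ii) $\sup_{h\in\overline{\mathcal H}}(\|f_h\|_\infty+[f_h]_{\rm Lip})<\infty$, and $\inf_{h\in\overline{\mathcal H},\,|\xi|\le R}f_h(\xi)>0$ for every $R>0$.

(iii) $\sup_{h\in\mathcal H}\mathbb E\big[|\xi_0^h|^4e^{\mu|\xi_0^h|}\big]<\infty$ for some $\mu>0$.

Write $g_h(x)=V_h'(\xi_\star^h+x)$, $\lambda_h=V_h''(\xi_\star^h)$ and $\Lambda_h=[V_h'']_{\rm Lip}$. The function $g_h$ is increasing and vanishes at $0$. By (ii), $\lambda_h$ and $\Lambda_h$ are bounded, and

$$|g_h(x)-\lambda_hx|\le\tfrac12\Lambda_hx^2,\qquad 0\le V_h(\xi_\star^h+x)-\chi_\star^h\le Cx^2.\tag{3.2}$$

**Proposition 3.2 (Bias error).** *Under Assumption 3.1(i)–(ii), $|\xi_\star^h-\xi_\star^0|\le Ch$. If moreover*

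$$\Big|\int_{\xi_\star^0}^\infty(F_h-F_0)(\xi)\,\mathrm d\xi\Big|\le Ch,\qquad h\in\mathcal H,\tag{3.3}$$

*then $|\chi_\star^h-\chi_\star^0|\le Ch$.*

*Proof.* Let $m>0$ bound all the densities from below on $[\xi_\star^0-1,\xi_\star^0+1]$. Then

$$m\,(|\xi_\star^h-\xi_\star^0|\wedge1)\le|F_h(\xi_\star^h)-F_h(\xi_\star^0)|=|F_0(\xi_\star^0)-F_h(\xi_\star^0)|\le Ch.$$

This proves the first claim for all but finitely many $h$, and enlarging $C$ covers the others. Condition (3.3) says that $|V_h(\xi_\star^0)-\chi_\star^0|\le Ch$, while (3.2) gives $|V_h(\xi_\star^0)-\chi_\star^h|\le Ch^2$. ∎

In particular the $\xi_\star^h$ are bounded, so that

$$\kappa:=\inf_{h\in\mathcal H}\min\Big\{\lambda_h,\ \frac{\mu\lambda_h^2}{4\Lambda_h}\Big\}>0.$$

**Assumption 3.3.** If $\beta=1$, then $\gamma_1>1/\kappa$.

**Remark 3.4.** Assumption 3.1 and (3.3) follow from the hypotheses of Crépey, Frikha, and Louzi (2025, Theorem 4.6), where $\mu=4(1\vee\frac{\alpha}{1-\alpha})\sup_h\|V_h''\|_\infty$.

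For $\beta=1$, the statement in Louzi (2024) asserts the existence of a threshold for $\gamma_1$. The journal version expresses one through its Lyapunov functions, and we use $1/\kappa$ instead. We compare it only with the explicit condition $\lambda\gamma_1>1$ of Crépey, Frikha, Louzi, and Pagès (2024, (1.6)), where

$$\lambda=\inf_h\min\big\{\tfrac38\lambda_h,\ \|V_h''\|_\infty c_h^2\big\},\qquad c_h=\frac{\lambda_h^2}{2\Lambda_h}.$$

Since $c_h\le g_h(\lambda_h/\Lambda_h)\le1$, the above value of $\mu$ gives $\kappa\ge2\lambda$, so our condition is weaker than that one. For uniformly bounded initializations $\mu$ is arbitrary, and $\gamma_1\inf_h\lambda_h>1$ suffices.

**Theorem 3.5 (Statistical error).** *Under Assumptions 3.1 and 3.3, for all $h\in\mathcal H$ and $n\ge0$,*

$$\mathbb E[(\xi_n^h-\xi_\star^h)^4]\le C\gamma_n^2,\qquad \big|\mathbb E[\xi_n^h-\xi_\star^h]\big|\le C\gamma_n.\tag{3.4}$$

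*Moreover, for $n\ge1$,*

$$\|\chi_n^h-\chi_\star^h-S_n^h\|_2\le C\bar\gamma_n,\qquad\text{where}\quad S_n^h=\frac1n\sum_{k=1}^n\big(J(\xi_\star^h,X_h^{(k)})-\chi_\star^h\big).\tag{3.5}$$

*Proof.* See Appendix B.

## 4 Multilevel stochastic approximation

Fix $h_0\in\mathcal H$ and an integer $M\ge2$, and let $h_\ell=h_0M^{-\ell}$. Given $L\ge0$ and positive integers $N_0,\dots,N_L$, the multilevel estimators are

$$\xi_{\sf ML}^L=\xi_{N_0}^{h_0}+\sum_{\ell=1}^L\big(\xi_{N_\ell}^{h_\ell}-\xi_{N_\ell}^{h_{\ell-1}}\big),\qquad \chi_{\sf ML}^L=\chi_{N_0}^{h_0}+\sum_{\ell=1}^L\big(\chi_{N_\ell}^{h_\ell}-\chi_{N_\ell}^{h_{\ell-1}}\big).$$

The $L+1$ levels are independent. Level $\ell\ge1$ runs two copies of (3.1), driven by i.i.d. copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$ of Section 2. Its initial pair is independent of these innovations and may have any joint law. Assumption 3.1(iii) is understood to hold uniformly over all the runs.

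### 4.1 Convergence analysis

Let $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$.

**Assumption 4.1.** One of the following holds, and $\varphi$ is defined accordingly.

| | Framework | $\varphi(h)$ |
|---|---|---|
| (a) | $\mathbb E[\lvert W\rvert^{p_*}]<\infty$ for some $p_*>1$ | $h^{\frac{p_*}{2(1+p_*)}}$ |
| (b) | $\mathbb E[e^{uW}]\le e^{cu^2}$ for some $c>0$ and all $u\in\mathbb R$ | $\sqrt{h(1+\lvert\ln h\rvert)}$ |
| (c) | $\sup_{\ell\ge1}\mathbb E\big[[F_{X_{h_{\ell-1}}\mid G_\ell}]_{\rm Lip}\lvert G_\ell\rvert\big]<\infty$ | $\sqrt h$ |
| (d) | the conditional densities $f_{X_{h_{\ell-1}}\mid G_\ell}$ are uniformly bounded | $\sqrt h$ |
| (e) | $\sigma$ is bounded | $\sqrt h$ |

Frameworks (a)–(d) are those of Louzi (2024). The added $1$ in (b) only prevents $\varphi$ from vanishing at $h=1$. Framework (e) comes at no extra cost.

In every case $\varphi(1)=1$, $\varphi$ is nondecreasing on $(0,1]$, and $\varphi(h)/\sqrt h$ is nonincreasing. Hence

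$$\sqrt h\le\varphi(h)\le1,\qquad \varphi(h_{\ell-1})\le\sqrt M\,\varphi(h_\ell).\tag{4.1}$$

**Lemma 4.2.** *Under Assumptions 3.1(ii) and 4.1, for all $\ell\ge1$,*

$$\sup_{\xi\in\mathbb R}\mathbb P\big(\mathbf 1_{X_{h_\ell}>\xi}\ne\mathbf 1_{X_{h_{\ell-1}}>\xi}\big)\le C\varphi(h_\ell).$$

*Proof.* See Appendix C.

Denote the VaR error of level $\ell\ge1$ by $D_n^\ell=(\xi_n^{h_\ell}-\xi_\star^{h_\ell})-(\xi_n^{h_{\ell-1}}-\xi_\star^{h_{\ell-1}})$.

**Proposition 4.3.** *Under Assumptions 3.1, 3.3 and 4.1, for all $\ell,n\ge1$,*

$$\mathbb E[(D_n^\ell)^2]\le C\gamma_n\big(\gamma_n+\varphi(h_\ell)\big).$$

*Proof.* See Appendix D.

We can now state the main result.

**Theorem 4.4 (Statistical error).** *Under Assumptions 3.1, 3.3 and 4.1, for all $L\ge0$ and all positive integers $N_0,\dots,N_L$,*

$$\mathbb E[(\xi_{\sf ML}^L-\xi_\star^{h_L})^2]\le C\bigg(\sum_{\ell=0}^L\gamma_{N_\ell}\varphi(h_\ell)+\Big(\sum_{\ell=0}^L\gamma_{N_\ell}\Big)^2\bigg),\tag{4.2}$$

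$$\mathbb E[(\chi_{\sf ML}^L-\chi_\star^{h_L})^2]\le C\bigg(\sum_{\ell=0}^L\frac{h_\ell}{N_\ell}+\Big(\sum_{\ell=0}^L\bar\gamma_{N_\ell}\Big)^2\bigg).\tag{4.3}$$

*The bound (4.3) does not require Assumption 4.1.*

*Proof.* See Appendix E.

**Remark 4.5 (The published bounds).** Up to a constant, and with sums over $1\le\ell\le L$, the bounds of Crépey, Frikha, and Louzi (2025, Theorem 4.6) are

$$\gamma_{N_0}+\Big(\sum\gamma_{N_\ell}\Big)^2+\sum\gamma_{N_\ell}^{3/2}+\sum\gamma_{N_\ell}\varphi(h_\ell)$$

for the VaR, and

$$\frac1{N_0^{1\wedge2\beta}}+\sum\frac{h_\ell}{N_\ell}+\sum\frac{\bar\gamma_{N_\ell}\varphi(h_\ell)}{N_\ell}+\sum\frac1{N_\ell^2}\sum_{k=1}^{N_\ell}\gamma_k^{3/2}+\Big(\sum\bar\gamma_{N_\ell}\Big)^2$$

for the ES. Both follow from Theorem 4.4, because $\gamma_N^2\le C\gamma_N$ and $N^{-1}+\bar\gamma_N^2\le CN^{-(1\wedge2\beta)}$.

Their Assumption 4.4, on the rate at which $f_h$ converges to $f_0$, is not used. The journal version also states (b) conditionally on $Y$. That stronger condition implies $\sigma^2\le2c$, so by (e) its logarithmic factor can be removed.

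**Remark 4.6 (The leading-order form).** Louzi (2024) displays only the first sums in (4.2) and (4.3). Theorem 4.7 justifies this for the iteration amounts chosen there. For arbitrary amounts, the squared sums cannot simply be deleted.

To see this, take $\psi(y,z)=y+z$ with $Y,Z$ standard Gaussian, and let $N_0=\dots=N_{L-1}\to\infty$. By Theorem 4.4, only the error of level $L$ survives.

- *VaR.* Let $N_L=1$ and $\xi_0^{h_\ell}=(-1)^\ell a$, where $a=\gamma_1/(1-\alpha)$. Then $|D_1^L|\ge a-Ch_L$. The first sum in (4.2) tends to $\gamma_1\varphi(h_L)$, which vanishes as $L\to\infty$.
- *ES.* Let $N_L=2$ and start every run at $0$. With probability of order $\sqrt{h_L}$, we have $X_{h_L}^{(1)}>0>X_{h_{L-1}}^{(1)}$ and both second innovations lie below $-\gamma_1$. On this event, $\chi_2^{h_L}-\chi_2^{h_{L-1}}\ge a/2$. For large $L$ the mean squared error is thus at least of order $\sqrt{h_L}$, whereas the first sum in (4.3) tends to $h_L/2$.

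### 4.2 Complexity analysis

The cost of the algorithm is proportional to $\mathrm{Cost}=\sum_{\ell=0}^LN_\ell/h_\ell$. The two parametrizations below are due to Crépey, Frikha, and Louzi (2025).

**Theorem 4.7.** *Let Assumptions 3.1, 3.3 and 4.1 hold. Let $0<\varepsilon\le h_0/2$ and $L=\lceil\ln(h_0/\varepsilon)/\ln M\rceil$.*

*(i) (VaR focused parametrization.) Set*

$$Q=\sum_{\ell=0}^L\big(h_\ell^{-\beta}\varphi(h_\ell)\big)^{\frac1{1+\beta}},\qquad N_\ell=\Big\lceil(Q\varepsilon^{-2})^{\frac1\beta}\big(h_\ell\varphi(h_\ell)\big)^{\frac1{1+\beta}}\Big\rceil.$$

*Then (4.2) holds without its squared sum, $\mathbb E[(\xi_{\sf ML}^L-\xi_\star^0)^2]\le C\varepsilon^2$, and $\mathrm{Cost}\le C\varepsilon^{-\frac2\beta-1}\varphi(\varepsilon)$.*

*(ii) (ES focused parametrization.) Suppose also that $\beta=1$ and (3.3) holds, and set $N_\ell=\lceil\varepsilon^{-2}Lh_\ell\rceil$. Then (4.3) holds without its squared sum, $\mathbb E[(\chi_{\sf ML}^L-\chi_\star^0)^2]\le C\varepsilon^2$, and $\mathrm{Cost}\le C\varepsilon^{-2}|\ln\varepsilon|^2$.*

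*Proof.* Since $\varepsilon/M<h_L\le\varepsilon$, the bias errors are at most $C\varepsilon$ by Proposition 3.2.

(i) Substitution gives $B:=\sum\gamma_{N_\ell}\varphi(h_\ell)\le\gamma_1\varepsilon^2$. By (4.1), $(\sum\gamma_{N_\ell})^2\le B^2/h_L\le CB$, which proves the error bounds. Also by (4.1), $\varphi\le\varphi^\beta$ and $\varphi(h_\ell)/h_\ell$ grows at least geometrically in $\ell$. Hence $Q\le C(\varphi(h_L)/h_L)^{\beta/(1+\beta)}$, and

$$\mathrm{Cost}\le\varepsilon^{-2/\beta}Q^{1+1/\beta}+C/h_L\le C\varepsilon^{-2/\beta-1}\varphi(\varepsilon).$$

(ii) Since $\varepsilon^{-2}Lh_\ell\ge1/M$, rounding changes each $N_\ell$ by a bounded factor. So $\sum h_\ell/N_\ell$ is bounded above and below by positive multiples of $\varepsilon^2$, and $\mathrm{Cost}\le C\varepsilon^{-2}L^2$. Finally $1+\ln N_\ell\le CL$, whence

$$\sum_\ell\bar\gamma_{N_\ell}\le\gamma_1\sum_\ell\frac{1+\ln N_\ell}{N_\ell}\le C\varepsilon^2\sum_\ell h_\ell^{-1}\le C\varepsilon.\qquad∎$$

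## Appendix A. A recursion lemma

**Lemma A.1.** *Let Assumption 3.3 hold. Let $A>0$, $\delta\ge0$ and $w_n=\gamma_n(\gamma_n+\delta)$. Suppose that nonnegative numbers $u_n$ satisfy $u_0\le A$ and*

$$u_n\le(1-2\kappa\gamma_n+A\gamma_n^2)u_{n-1}+A\gamma_n\big(\sqrt{w_nu_{n-1}}+w_n\big),\qquad n\ge1.\tag{A.1}$$

*Then $u_n\le Cw_n$ for all $n\ge0$, where $C$ depends only on $A,\kappa,\gamma_1,\beta$.*

*Proof.* Choose $c>0$ with $2\kappa-3c>0$ and, if $\beta=1$, with $(2\kappa-3c)\gamma_1>2$. There is an $n_0$, independent of $\delta$, such that for $n>n_0$ we have $A\gamma_n\le c$, $2\kappa\gamma_n\le1$ and

$$\frac{w_{n-1}}{w_n}\le\Big(\frac{\gamma_{n-1}}{\gamma_n}\Big)^2=1+\frac{2\beta}n+O(n^{-2})\le1+(2\kappa-3c)\gamma_n.$$

Put $r_n=u_n/w_n$ and $A'=A+A^2/(4c)$. Using $A\sqrt{wu}\le cu+A^2w/(4c)$ in (A.1), we get for $n>n_0$

$$r_n\le\big(1-(2\kappa-2c)\gamma_n\big)\frac{w_{n-1}}{w_n}r_{n-1}+A'\gamma_n\le(1-c\gamma_n)r_{n-1}+A'\gamma_n.$$

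By induction, $r_n\le\max\{r_{n_0},A'/c\}$ for $n\ge n_0$. The terms up to $n_0$ are bounded because $r_0\le A/\gamma_1^2$, and because (A.1) and $w_{n-1}\le4w_n$ give $r_n\le C(r_{n-1}+1)$. ∎

## Appendix B. Proof of Theorem 3.5

Fix $h$ and write $x_n=\xi_n^h-\xi_\star^h$. The increment $x_n-x_{n-1}$ is bounded by $C\gamma_n$, and its conditional mean given the past is $-\gamma_ng_h(x_{n-1})$.

*Step 1. The fourth moment.* Let $\Phi(x)=x^4e^{\mu|x|}$. By (3.2), $|g_h(x)|\ge\lambda_h|x|/2$ for $|x|\le\lambda_h/\Lambda_h$. By monotonicity, $|g_h(x)|\ge\lambda_h^2/(2\Lambda_h)$ for all other $x$. In both cases, for $x\neq0$,

$$\Phi'(x)g_h(x)=\Big(\frac4{|x|}+\mu\Big)|g_h(x)|\,\Phi(x)\ge2\kappa\Phi(x),\tag{B.1}$$

and both ends vanish at $x=0$.

Let $z$ range over a fixed bounded interval containing $0$. Since $e^{\mu|x|}\le e^\mu+\Phi(x)$,

$$\Phi(x+z)\le C(x^4+z^4)e^{\mu|x|}\le C\big(\Phi(x)+z^4\big).\tag{B.2}$$

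Moreover $\Phi''(y)=(12y^2+8\mu|y|^3+\mu^2y^4)e^{\mu|y|}\le C(y^2+\Phi(y))$. Taylor's formula and (B.2) thus give

$$\Phi(x+z)\le\Phi(x)+z\Phi'(x)+Cz^2\big(\Phi(x)+x^2+z^2\big).\tag{B.3}$$

Set $u_n=\mathbb E[\Phi(x_n)]$. By (B.2) and Assumption 3.1(iii), $u_0\le C$ and every $u_n$ is finite. Apply (B.3) with $x=x_{n-1}$ and $z=x_n-x_{n-1}$. By (B.1) and $\mathbb E[x_{n-1}^2]\le\sqrt{u_{n-1}}$,

$$u_n\le(1-2\kappa\gamma_n+C\gamma_n^2)u_{n-1}+C\gamma_n^2\big(\sqrt{u_{n-1}}+\gamma_n^2\big).\tag{B.4}$$

Lemma A.1 with $\delta=0$ yields $\mathbb E[x_n^4]\le u_n\le C\gamma_n^2$.

*Step 2. The mean.* By (3.2) and Step 1,

$$\big|\mathbb E[x_n]-(1-\lambda_h\gamma_n)\mathbb E[x_{n-1}]\big|\le C\gamma_n\mathbb E[x_{n-1}^2]\le C\gamma_n^2.$$

Since $\kappa\le\lambda_h\le C$, the sequence $(\mathbb E[x_n])^2$ also satisfies (B.4). Lemma A.1 gives $|\mathbb E[x_n]|\le C\gamma_n$.

*Step 3. The ES.* We have $n(\chi_n^h-\chi_\star^h-S_n^h)=\sum_{k=1}^n\zeta_k$, where

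$$\zeta_k=J(\xi_{k-1}^h,X_h^{(k)})-J(\xi_\star^h,X_h^{(k)}),\qquad|\zeta_k|\le C|x_{k-1}|.$$

The conditional mean of $\zeta_k$ given the past is $V_h(\xi_{k-1}^h)-\chi_\star^h$, which lies in $[0,Cx_{k-1}^2]$ by (3.2). Subtracting these means leaves orthogonal terms. Hence, by Step 1,

$$\Big\|\sum_{k=1}^n\zeta_k\Big\|_2\le C\Big(\sum_{k=1}^n\mathbb E[x_{k-1}^2]\Big)^{1/2}+C\sum_{k=1}^n\|x_{k-1}^2\|_2\le C\big(\sqrt{n\bar\gamma_n}+n\bar\gamma_n\big).$$

As $n\bar\gamma_n\ge\gamma_1$, the right-hand side is at most $Cn\bar\gamma_n$. ∎

## Appendix C. Proof of Lemma 4.2

*Frameworks (a), (b) and (e).* If $\mathbf 1_{X_h>\xi}\ne\mathbf 1_{X_0>\xi}$, then $|X_h-X_0|\ge|X_0-\xi|$. Apply Chebyshev's inequality conditionally on $Y$ and use (2.1). For every $s>0$,

$$\mathbb P(\mathbf 1_{X_h>\xi}\ne\mathbf 1_{X_0>\xi})\le\mathbb P(\sigma>s)+\mathbb E\Big[1\wedge\frac{hs^2}{(X_0-\xi)^2}\Big]\le\mathbb P(\sigma>s)+4\|f_0\|_\infty s\sqrt h,$$

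since $\int_{\mathbb R}(1\wedge b^2x^{-2})\,\mathrm dx=4b$ for $b>0$. We choose $s$ as follows.

- Under (a), $\mathbb E[\sigma^{p_*}]<\infty$. This follows from Jensen's inequality if $p_*\ge2$, and from $\sigma\in L^2$ otherwise. Take $s=h^{-1/(2(1+p_*))}$.
- Under (b), let $\mathcal N$ be an independent standard Gaussian variable and $\theta=1/(8c)$. Then $\mathbb E[e^{\theta\sigma^2}]\le\mathbb E[e^{\theta W^2}]=\mathbb E[e^{\sqrt{2\theta}\,\mathcal NW}]\le\mathbb E[e^{\mathcal N^2/4}]<\infty$. Take $s^2=(1+|\ln h|)/(2\theta)$.
- Under (e), take $s=1+\|\sigma\|_\infty$.

By Markov's inequality, the bound is at most $C\varphi(h)$ in each case. Add the bounds for $h=h_\ell$ and $h=h_{\ell-1}$, and use (4.1).

*Frameworks (c) and (d).* The two indicators differ exactly when $X_{h_{\ell-1}}$ lies in a half-open interval with endpoints $\xi$ and $\xi-\sqrt{h_\ell}G_\ell$. Conditioning on $G_\ell$ bounds the probability of this event by

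$$\sqrt{h_\ell}\;\mathbb E\big[[F_{X_{h_{\ell-1}}\mid G_\ell}]_{\rm Lip}|G_\ell|\big].$$

This settles (c). Finally, (d) implies (c), because $\sup_\ell\mathbb E|G_\ell|<\infty$ by (2.1). ∎

## Appendix D. Proof of Proposition 4.3

Write $h=h_\ell$, $h'=h_{\ell-1}$, $\delta=\varphi(h_\ell)$ and $w_n=\gamma_n(\gamma_n+\delta)$. For $x,x'\in\mathbb R$, let

$$\Delta(x,x')=H(\xi_\star^h+x,X_h)-H(\xi_\star^{h'}+x',X_{h'}).$$

*Step 1. The size of $\Delta$.* Change first the innovation and then the threshold. By Lemma 4.2,

$$\mathbb P(\Delta(x,x')\ne0)\le C\delta+\|f_{h'}\|_\infty\,|\xi_\star^h-\xi_\star^{h'}+x-x'|.$$

Now $\Delta$ is bounded, and $|\xi_\star^h-\xi_\star^{h'}|\le Ch\le C\delta$ by Proposition 3.2. Therefore

$$\mathbb E|\Delta(x,x')|+\mathbb E[\Delta(x,x')^2]\le C(\delta+|x-x'|).\tag{D.1}$$

*Step 2. The mean of $\Delta$.* We have $\mathbb E[\Delta(x,x')]=g_h(x)-g_{h'}(x')$. Taking $x=x'=\sqrt\delta$ in (D.1) and (3.2) gives $|\lambda_h-\lambda_{h'}|\sqrt\delta\le C\delta$, as in the proof of Landau's interpolation inequality. Using (3.2) again, we obtain for all $x,x'$

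$$\mathbb E[\Delta(x,x')]=\lambda_h(x-x')+R(x,x'),\qquad|R(x,x')|\le C\big(x^2+x'^2+\sqrt\delta\,|x'|\big).\tag{D.2}$$

*Step 3. The recursion.* Let $x_n$ and $x_n'$ be the errors of the two runs. Put $D_n=D_n^\ell=x_n-x_n'$ and $u_n=\mathbb E[D_n^2]$. By (3.4), $u_0\le C$ and

$$\|R(x_{n-1},x_{n-1}')\|_2\le C\big(\gamma_n+\sqrt{\delta\gamma_n}\big)\le C\sqrt{w_n}.$$

Given the past, $D_n-D_{n-1}$ has the law of $-\gamma_n\Delta(x,x')$ at $(x,x')=(x_{n-1},x_{n-1}')$. Expand the square and use (D.1), (D.2) and the Cauchy–Schwarz inequality:

$$u_n\le(1-2\lambda_h\gamma_n)u_{n-1}+C\gamma_n\sqrt{w_nu_{n-1}}+C\gamma_n^2\big(\delta+\sqrt{u_{n-1}}\big).$$

Since $\lambda_h\ge\kappa$, $\gamma_n\delta\le w_n$ and $\gamma_n\le\sqrt{w_n}$, this implies (A.1) with $A$ independent of $\ell$. Lemma A.1 gives $u_n\le Cw_n$. ∎

## Appendix E. Proof of Theorem 4.4

*Step 1. The VaR.* Put $D_n^0=\xi_n^{h_0}-\xi_\star^{h_0}$. Since $\varphi(h_0)$ is a positive constant, (3.4) extends Proposition 4.3 to $\ell=0$. The error $\xi_{\sf ML}^L-\xi_\star^{h_L}=\sum_{\ell=0}^LD_{N_\ell}^\ell$ is a sum of independent terms, so

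$$\mathbb E[(\xi_{\sf ML}^L-\xi_\star^{h_L})^2]\le\sum_{\ell=0}^L\mathbb E[(D_{N_\ell}^\ell)^2]+\Big(\sum_{\ell=0}^L\big|\mathbb E[D_{N_\ell}^\ell]\big|\Big)^2.$$

Proposition 4.3 bounds the first sum, and (3.4) gives $|\mathbb E[D_{N_\ell}^\ell]|\le C\gamma_{N_\ell}$. As $\sum\gamma_{N_\ell}^2\le(\sum\gamma_{N_\ell})^2$, this proves (4.2).

*Step 2. The ES.* By (3.5) and the triangle inequality, $\chi_{\sf ML}^L-\chi_\star^{h_L}$ lies within $L^2$-distance $C\sum_{\ell=0}^L\bar\gamma_{N_\ell}$ of

$$T=S_{N_0}^{h_0}+\sum_{\ell=1}^L\big(S_{N_\ell}^{h_\ell}-S_{N_\ell}^{h_{\ell-1}}\big).$$

The $L+1$ terms of $T$ are independent, and the term of level $\ell$ is an average of $N_\ell$ centered i.i.d. variables. For $\ell\ge1$, their variance is at most

$$\big\|J(\xi_\star^{h_\ell},X_{h_\ell})-J(\xi_\star^{h_{\ell-1}},X_{h_{\ell-1}})\big\|_2^2\le C\big(|\xi_\star^{h_\ell}-\xi_\star^{h_{\ell-1}}|^2+\|X_{h_\ell}-X_{h_{\ell-1}}\|_2^2\big)\le Ch_\ell,$$

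by Proposition 3.2 and (2.1). For $\ell=0$ the variance is finite, hence at most $Ch_0$. Thus $\mathbb E[T^2]\le C\sum_{\ell=0}^Lh_\ell/N_\ell$, which proves (4.3). ∎
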